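# Fixed Size and Sequential Comparison of Experiments

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We characterize the sequential experiments for which sufficiency at every fixed sample size implies sequential sufficiency. The condition is strictly weaker than the bounded completeness assumed by Greenshtein. The implication is extended to positive deficiencies, with the exact rate for linear normal experiments.

## INTRODUCTION

A statistician has to choose between two streams of observations, $\{X_i\}$ and $\{Y_i\}$, whose laws depend on the same unknown parameter. When the sample size $n$ is fixed, the theory of Blackwell [3] and LeCam [10] applies. The first stream is at least as good in every decision problem exactly when $(Y_1,\dots,Y_n)$ can be simulated from $(X_1,\dots,X_n)$. When actions are taken while the data arrive, the simulation must also proceed one stage at a time, and this is harder to verify. We ask when comparison at every fixed size settles the sequential comparison.

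Greenshtein [6], [8] introduced the sequential comparison and showed that fixed sizes do not settle it in general. His main theorem, Theorem 4.1 of [6], states that they do if $(X_1,\dots,X_n)$ has a boundedly complete sufficient statistic for each $n$. Only zero deficiency is treated there.

The sequential criterion was studied further by Norberg [12] and de Oliveira [5]. For finite parameter sets, Whitmeyer and Williams [15] and Renou and Venel [13] showed that comparison at every fixed size corresponds to losses that are additive over time. Liang, Mu and Syrgkanis [11] extended the normal case of Greenshtein's theorem to adaptively chosen signals. We know of no earlier converse to the theorem, and of no approximate version.

Section 1 contains the definitions. In Section 2 we introduce a condition called relative completeness and give three equivalent forms of it. Section 3 has two examples. In Section 4 we prove the two main theorems. The first says that relative completeness is necessary and sufficient for Greenshtein's conclusion to hold against every $\{Y_i\}$, for an arbitrary parameter set and a finite or infinite horizon. The second says that, under a compactness assumption, the same condition makes small fixed size deficiencies imply a small sequential deficiency, uniformly in $\{Y_i\}$.

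Section 5 has applications. For independent observations with mutually absolutely continuous laws, bounded completeness is necessary except in a trivial case. For finite sample spaces there is a finite criterion. For linear normal experiments with a finite horizon, fixed size deficiencies $\epsilon$ allow a sequential deficiency of exact order $1/\log(1/\epsilon)$. For an infinite normal sample they give no control at all.

## Section 1: Formulation of the Problem

Let $\{X_i\}_{i=1}^m$ and $\{Y_i\}_{i=1}^m$, $m\le\infty$, have laws $F_\theta$ and $G_\theta$, $\theta\in\Theta$. All sample spaces are standard Borel, and stage indices are always finite. Write $X_{(n)}=(X_1,\dots,X_n)$, with $\sigma$ algebra $\mathcal B_{(n)}$ and law $F_\theta^n$. Define $Y_{(n)}$ and $G^n_\theta$ likewise.

**Assumption:** As in [6], the family $\{F_\theta^n\}$ is dominated for each $n$.

By Halmos and Savage [9] there is a countable mixture $P$ of the $F_\theta$ that dominates all of them on every $\mathcal B_{(n)}$. Unless stated otherwise, $E$, $L^1$ and "a.s." refer to $P$.

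For a Markov kernel $K$ from $X_{(n)}$, or from a statistic, $F_\theta K$ is the law of its output. If $K$ maps into the space of $Y_{(n+1)}$, then $K^-$ is its marginal on $Y_{(n)}$.

**Definition 1:** $X_{(n)}\supseteq Y_{(n)}$ if some kernel $K$ from $X_{(n)}$ satisfies $F_\theta K=G_\theta^n$ for all $\theta$.

**Definition 2:** A sequential randomization $\Delta$ is a sequence of kernels $\delta_n(dy_n\mid x_{(n)},y_{(n-1)})$. Its output is denoted $\{\hat Y_i\}$ and has law $\mu_{\theta\Delta}$. We write $\{X_i\}\supseteq_{\rm seq}\{Y_i\}$ if some $\Delta$ satisfies $\mu_{\theta\Delta}=G_\theta$ for all $\theta$.

These definitions agree with those by risk functions ([10] and Theorem 2.1a of [6]). We use only the kernel forms. Clearly $\{X_i\}\supseteq_{\rm seq}\{Y_i\}$ implies $X_{(n)}\supseteq Y_{(n)}$ for all $n$.

**Definition 3:** $\{X_i\}$ has the *fixed size property* if $\{X_i\}\supseteq_{\rm seq}\{Y_i\}$ for every $\{Y_i\}$ such that $X_{(n)}\supseteq Y_{(n)}$ for all $n$.

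**Definition 4:** Let $\|\cdot\|$ be the variation norm, so that singular laws are at distance 2. Put
$$d_n(X,Y)=\inf_K\sup_\theta\|F_\theta K-G_\theta^n\|,\qquad d_{\rm seq}(X,Y)=\inf_\Delta\sup_\theta\|\mu_{\theta\Delta}-G_\theta\|,$$
where $K$ runs over kernels from $X_{(n)}$. For the given $\{X_i\}$ put
$$\omega(\epsilon)=\sup\{d_{\rm seq}(X,Y):\ d_n(X,Y)\le\epsilon\text{ for all }n\}.$$

We use two standard facts.

(a) Given $X_{(n)}$, the output $\hat Y_{(n)}$ is independent of the sequence $\{X_i\}$. Its conditional law $C_n$ is free of $\theta$, and
$$C_{n+1}^-=C_n\quad\text{a.s.}\tag{1}$$
Conversely, kernels $C_n$ satisfying (1) come from a sequential randomization, obtained by disintegrating $C_{n+1}$ with respect to $y_{(n)}$. It follows that sequential randomizations can be composed, and that $d_{\rm seq}$ satisfies the triangle inequality.

(b) A standard Borel space has a compact metric topology with the same Borel sets. We fix one for each $Y_n$ and use product topologies. Every sequence of kernels $K^j$ from $X_{(n)}$ into a compact metric space has a subsequence converging weakly to a kernel $K$. This means that $E[f\,K^ju]\to E[f\,Ku]$ for integrable $f$ and continuous $u$. Relation (1) passes to weak limits.

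## Section 2

In this section we define the condition that replaces bounded completeness.

Let $L_{\theta,n}$ be the density of $F_\theta$ with respect to $P$ on $\mathcal B_{(n)}$, and let $V_n$ be the linear span of these densities. We identify sub $\sigma$ algebras of $\mathcal B_{(n)}$ that agree up to null sets, so each is generated by a statistic. A statistic of $X_{(n)}$ is sufficient exactly when every $L_{\theta,n}$ is a function of it [9]. Let $S_n$ be the minimal sufficient statistic, which generates $\sigma(V_n)$.

**Definition 1** (Bahadur [1]): A sequence of sufficient statistics $T_n=T_n(X_{(n)})$ is *transitive* if $E[f\mid X_{(n)}]$ is a function of $T_n$ for every integrable function $f$ of $T_{n+1}$, $n<m$.

The same then holds under each $\theta$, since $E_\theta[f\mid X_{(n)}]=E[fL_{\theta,n+1}\mid X_{(n)}]/L_{\theta,n}$.

The sequence $\{X_{(n)}\}$ is sufficient and transitive. Both properties survive stagewise intersection of $\sigma$ algebras containing the null sets. Hence there is a *minimal* sufficient transitive sequence.

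For a sufficient transitive sequence define
$$Q_nf=E[f\mid X_{(n)}],\qquad R_ng=E[g\mid T_{n+1}],$$
for integrable functions $f$ of $T_{n+1}$ and bounded functions $g$ of $X_{(n)}$. We have
$$E[f\,R_ng]=E[g\,Q_nf],\qquad Q_nL_{\theta,n+1}=L_{\theta,n},\qquad E_\theta R_ng=E_\theta g.$$
By transitivity, $R_nE[g\mid T_n]=R_ng$. We also apply $R_n$ to kernels, using a regular conditional distribution. A test is a measurable function with values in $[0,1]$.

**Definition 2:** A sufficient transitive sequence is *relatively complete at stage $n$* if the following holds. Whenever a test $\phi$ based on $T_{n+1}$ has the same power function as some test based on $X_{(n)}$, there is a test $\psi$ based on $X_{(n)}$ with $\phi=R_n\psi$. The sequence is *relatively complete* if this holds for all $n<m$.

**Remark 1:** Suppose $S_n$ is boundedly complete for every $n\ge2$. This is so under the hypothesis of [6]. For a bounded function $g$ of $X_{(n)}$, completeness gives
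$$E[g\mid S_{n+1}]=E\big[E[g\mid S_n]\mid S_{n+1}\big].$$
Thus $E[fg]=E[gE[f\mid S_n]]$ for integrable functions $f$ of $S_{n+1}$, and $\{S_n\}$ is transitive (compare [7]). It is also relatively complete, because every $\psi$ with the power function of $\phi$ satisfies $R_n\psi=\phi$.

The next theorem expresses the condition through likelihoods. It also shows that tests control randomizations into arbitrary spaces.

**Theorem 1:** For a sufficient transitive sequence and $n<m$, the following are equivalent.

(i) The sequence is relatively complete at stage $n$.

(ii) Every integrable function $f$ of $T_{n+1}$ satisfies
$$\|Q_nf\|_1=\inf_{v\in V_{n+1}}\big(\|Q_nv\|_1+\|f-v\|_1\big).\tag{2}$$

(iii) Whenever kernels $K'$ from $T_{n+1}$ and $K$ from $X_{(n)}$ satisfy $F_\theta K'=F_\theta K$ for all $\theta$, there is a kernel $\tilde K$ from $T_n$ with $R_n\tilde K=K'$ a.s.

For comparison, bounded completeness of $T_{n+1}$ says that $\inf_v\|f-v\|_1=0$ for every $f$.

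**Proof:** We drop the index from $Q$ and $R$. Statement (i) is the two point case of (iii).

*(i) implies (ii).* Let $p(f)$ be the right side of (2). It is a seminorm, and $\|Qf\|_1\le p(f)\le\|f\|_1$. Fix $f$. By the Hahn–Banach theorem there is a function $u$ of $T_{n+1}$ with $|u|\le1$ such that $E[uf]=p(f)$ and $|E[uf']|\le p(f')$ for all $f'$.

In particular $|E[uv]|\le\|Qv\|_1$ on $V_{n+1}$. A second extension gives a function $g$ of $X_{(n)}$ with $|g|\le1$ and $E[uv]=E[g\,Qv]$ on $V_{n+1}$. So the tests $(1+u)/2$ and $(1+g)/2$ have the same power function. By (i), $u=Rg'$ with $|g'|\le1$. Hence $p(f)=E[g'Qf]\le\|Qf\|_1$.

*(ii) implies (iii).* We first prove a weighted form of (i).

*Claim.* Let $g,w$ be functions of $X_{(n)}$ and let $u$ be a function of $T_{n+1}$. Suppose $|g|\le w\le1$, $|u|\le Rw$, and $E_\theta u=E_\theta g$ for all $\theta$. Then $u=Rg'$ for some $g'$ with $|g'|\le w$.

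For an integrable function $f$ of $T_{n+1}$ and $v\in V_{n+1}$ put
$$D=|Qv|+Q|f-v|-|Qf|\ge0.$$
Then
$$E[uf]=E[g\,Qv]+E[u(f-v)]\le E\big[w(|Qv|+Q|f-v|)\big]\le E[w|Qf|]+ED.$$
By (2), $\inf_vED=0$. Applying this also to $-f$ gives $|E[uf]|\le E[w|Qf|]$. Thus $Qf\mapsto E[uf]$ is well defined, and it extends to a functional on $L^1(\mathcal B_{(n)})$ dominated by $E[w|\cdot|]$. The function $g'$ representing this functional proves the claim.

Next suppose the target space has $k$ points. Write $K=(g_1,\dots,g_k)$ and $K'=(\phi_1,\dots,\phi_k)$, and assume that all these functions are at least $\eta>0$. The functions $h_i=\phi_i-Rg_i$ satisfy $|h_i|\le1$, $E_\theta h_i=0$ and $\sum_ih_i=0$.

Take an integer $J\ge k/\eta$. Starting from $RK$, perform $J$ rounds of moves. In each round, for $i=1,\dots,k-1$ in turn, add $h_i/J$ to coordinate $i$ and subtract it from coordinate $k$. After $r$ rounds the vector is $(1-r/J)RK+(r/J)K'$, whose coordinates are at least $\eta$. Within a round no coordinate changes by more than $\eta$. So all coordinates stay nonnegative.

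Suppose that before a move the vector is $R\gamma$ for a kernel $\gamma$ from $X_{(n)}$. Apply the claim with
$$w=\gamma_i+\gamma_k,\qquad g=\gamma_i-\gamma_k,\qquad u=Rg+2h_i/J.$$
The inequality $|u|\le Rw$ holds because the two new coordinates are $(Rw\pm u)/2$. Replacing $\gamma_i,\gamma_k$ by $(w+g')/2,(w-g')/2$ gives a kernel that represents the new vector. After the last move we have a kernel that $R$ maps to $K'$.

In general, take the target space compact metric. Let $\Pi_j$ be the kernel that moves a point to a nearest point of a finite $1/j$ net and then, with probability $1/j$, replaces it by a uniformly chosen point of the net. The finite case gives kernels $K^j$ with $RK^j=K'\Pi_j$. For continuous $u$ we have $\Pi_ju\to u$ uniformly. Hence a weak limit $\tilde K$ of the $K^j$ satisfies $R\tilde K=K'$. Conditioning $\tilde K$ on $T_n$ does not change $R\tilde K$. □

## Section 3

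The first example is relatively complete although no stage has a boundedly complete sufficient statistic. The second has the same fixed size experiments and is not relatively complete. So the condition cannot be read from the fixed size experiments alone. Random arrival of a single observation is also considered in [15], for additive losses.

**Example 1:** Let $Z$ have a dominated, boundedly complete family of laws, not all equal. For instance, let $Z\sim N(\theta,1)$, $\theta\in\mathbb R$. Let $\tau$ be independent of $Z$, with a known law on the positive integers that charges each of them. The statistician learns $\tau$ at stage 1, receives $Z$ at stage $\tau$, and sees nothing else. Put $p_n=P(\tau\le n)$.

The density $L_{\theta,n}$ equals 1 on $\{\tau>n\}$, and equals the density $\ell_\theta(Z)$ of $Z$ elsewhere. The largest set, up to null sets, on which every $\ell_\theta$ equals 1 has a probability free of $\theta$ and less than 1. By completeness this set is null. Hence $\{\tau>n\}\in\sigma(S_n)$. This event has probability $1-p_n\in(0,1)$ under every $\theta$, so no sufficient statistic for $X_{(n)}$ is boundedly complete.

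Let $T_n$ equal $Z$ on $\{\tau\le n\}$ and $\tau$ on $\{\tau>n\}$, with values in a disjoint union. This sequence is sufficient. It is transitive, because $Q_nf$ equals $f(Z)$, $Ef(Z)$ or $f(\tau)$ according as $\tau\le n$, $\tau=n+1$ or $\tau>n+1$.

Let tests $\phi(T_{n+1})$ and $\psi(X_{(n)})$ have the same power function. By sufficiency we may take $\psi$ to depend on $T_n$. Let $\phi_0,\psi_0$ be their restrictions to the space of $Z$. Then $p_{n+1}E_\theta\phi_0(Z)-p_nE_\theta\psi_0(Z)$ is free of $\theta$. By completeness, $\phi_0-a\psi_0$ is a.s. constant, where $a=p_n/p_{n+1}$. Since $0\le\phi_0\le1$, there is $b\in[0,1-a]$ with $b\le\phi_0\le b+a$ a.s. The test
$$\psi'=\begin{cases}(\phi_0(Z)-b)/a,&\tau\le n,\\ b/(1-a),&\tau=n+1,\\ \phi(\tau),&\tau>n+1\end{cases}$$
satisfies $R_n\psi'=\phi$. So $\{T_n\}$ is relatively complete.

**Example 2:** Modify Example 1 so that $\tau$ is not announced. The likelihoods, and hence the fixed size experiments up to equivalence, do not change.

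For any sufficient transitive sequence, $\phi=1\{\tau>n+1\}$ is a function of $T_{n+1}$ and has the power of a constant test. Since $\phi$ is an indicator, a test $\psi$ with $R_n\psi=\phi$ would equal $\phi$ a.s. But $\phi$ is not a function of $X_{(n)}$. So no such sequence is relatively complete.

## Section 4

**Theorem 1:** The following are equivalent.

(i) $\{X_i\}$ has the fixed size property.

(ii) The minimal sufficient transitive sequence is relatively complete. Equivalently, it satisfies (2) for every $n<m$.

(iii) Some sufficient transitive sequence is relatively complete.

By Remark 2.1 this contains Theorem 4.1 of [6], and by Example 3.1 it is strictly more general.

The proof uses two lemmas. The first is a quantitative form of Greenshtein's construction from compatible kernels, Lemma 4.2 of [6].

**Lemma 1:** Let $\{T_n\}$ be sufficient and transitive, let $k\le m$ be finite, and let $K_n$ be kernels from $T_n$ to $Y_{(n)}$, $n\le k$. There is a sequential randomization $\Delta$ for the first $k$ stages such that, for every $\theta$,
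$$\|\mu_{\theta\Delta}-F_\theta K_k\|\le\sum_{n<k}E_\theta\|R_nK_n-K_{n+1}^-\|.$$

**Proof:** Put $\delta_1=K_1$ and disintegrate
$$K_{n+1}(dy_{(n+1)}\mid t)=K_{n+1}^-(dy_{(n)}\mid t)\,\delta_{n+1}(dy_{n+1}\mid t,y_{(n)}).$$
Fix $\theta$. Let $\alpha_n$ be the law of $(T_n,\hat Y_{(n)})$, and let $\beta_n$ be the joint law of $T_n$ and the output of $K_n$. Then $\alpha_1=\beta_1$.

Let $\Gamma$ be the kernel which, from $(t,y_{(n)})$, draws $t'$ from the law under $\theta$ of $T_{n+1}$ given $T_n=t$, draws $y_{n+1}$ from $\delta_{n+1}(\cdot\mid t',y_{(n)})$, and returns $(t',y_{(n+1)})$. By transitivity and (a), $\alpha_{n+1}=\alpha_n\Gamma$. By sufficiency, $\beta_n\Gamma$ is the law $\beta_{n+1}$ with $K_{n+1}^-$ replaced by $R_nK_n$. Therefore
$$\|\alpha_{n+1}-\beta_{n+1}\|\le\|\alpha_n-\beta_n\|+E_\theta\|R_nK_n-K^-_{n+1}\|.$$
Summing over $n$ proves the lemma. □

The second lemma says that the minimal sequence can be simulated only by copying it.

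**Lemma 2:** Let $\{T_j\}$ be the minimal sufficient transitive sequence and let $n<m$. Suppose a sequential randomization outputs $\hat T_j$ at each stage $j>n$, and that $(\hat T_j)_{j>n}$ has the law of $(T_j)_{j>n}$ under every $\theta$. Then $\hat T_j=T_j$ a.s. for all $j>n$.

**Proof:** The two laws also agree under the mixture $P$. Let $\mathcal D_j$ be the class of Borel sets $D$ with $1_D(T_j)=1_D(\hat T_j)$ a.s. It is a $\sigma$ algebra containing the null sets of the law of $T_j$. A real Borel function $q$ is $\mathcal D_j$ measurable exactly when $q(T_j)=q(\hat T_j)$ a.s.

For integrable $q(T_j)$ this equality follows from
$$E[q(T_j)1_D(\hat T_j)]=E[q(\hat T_j)1_D(\hat T_j)]\quad\text{for all Borel }D.\tag{3}$$
Indeed, (3) makes $q(\hat T_j)$ a conditional expectation of $q(T_j)$ with the same law. Equality then holds in Jensen's inequality for the strictly convex function $\sqrt{1+x^2}$.

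If $q(T_j)=L_{\theta,j}$, both sides of (3) equal $F_\theta(T_j\in D)$. So this $q$ is $\mathcal D_j$ measurable.

Next let $f$ be $\mathcal D_{j+1}$ measurable with $f(T_{j+1})$ integrable, and write $E[f(T_{j+1})\mid X_{(j)}]=q(T_j)$. By (a), the choice of $f$, and equality of the laws,
$$\begin{aligned}E[q(T_j)1_D(\hat T_j)]&=E[f(T_{j+1})1_D(\hat T_j)]=E[f(\hat T_{j+1})1_D(\hat T_j)]\\&=E[f(T_{j+1})1_D(T_j)]=E[q(T_j)1_D(T_j)].\end{aligned}$$
This gives (3), so this $q$ is also $\mathcal D_j$ measurable.

Hence the $\sigma$ algebras $\mathcal B_{(j)}$ for $j\le n$ and $T_j^{-1}\mathcal D_j$ for $j>n$ form a sufficient transitive sequence. By minimality, $\mathcal D_j$ contains every Borel set. Applying this to a countable separating family gives $\hat T_j=T_j$ a.s. □

**Proof of Theorem 1:** Clearly (ii) implies (iii).

*(iii) implies (i).* Suppose $X_{(n)}\supseteq Y_{(n)}$ for all $n$, and fix a finite $k\le m$. By sufficiency there is a kernel $K_k$ from $T_k$ with $F_\theta K_k=G_\theta^k$.

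We work backwards. Suppose $F_\theta K_{n+1}=G_\theta^{n+1}$. Then $F_\theta K_{n+1}^-=G^n_\theta$, and some kernel from $X_{(n)}$ also produces $G_\theta^n$. Theorem 2.1 gives a kernel $K_n$ from $T_n$ with $R_nK_n=K_{n+1}^-$. In particular $F_\theta K_n=G_\theta^n$.

Lemma 1 now gives an exact sequential simulation of $Y_{(k)}$. This settles the case $m<\infty$.

For $m=\infty$ we use a diagonal argument, as in [6]. Let $C_n^k$ be the conditional law of $\hat Y_{(n)}$ given $X_{(n)}$ in the simulation with horizon $k$. By (b), along a subsequence $C_n^k$ converges weakly to some $C_n$ for every $n$. The limits satisfy (1) and $F_\theta C_n=G^n_\theta$. By (a) they define $\Delta$ with $\mu_{\theta\Delta}=G_\theta$.

*(i) implies (ii).* Let $\{T_j\}$ be minimal. Let $\phi(T_{n+1})$ have the power function of a test based on $X_{(n)}$. Let $B\in\{0,1\}$ satisfy $P(B=1\mid\{X_i\})=\phi(T_{n+1})$. Take $Y_j$ constant for $j<n$, $Y_n=B$, and $Y_j=T_j$ for $j>n$.

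Then $X_{(j)}\supseteq Y_{(j)}$ for all $j$. For $j=n$ this is the assumption on the power function, and for other $j$ it holds by construction. By (i) there is a sequential simulation $\hat B,\hat T_{n+1},\dots$. Lemma 2 gives $\hat T_{n+1}=T_{n+1}$ a.s.

Put $\psi=P(\hat B=1\mid X_{(n)})$. For bounded $f$, (a) and equality of the laws give
$$E[\psi f(T_{n+1})]=E[\hat Bf(T_{n+1})]=E[\hat Bf(\hat T_{n+1})]=E[\phi(T_{n+1})f(T_{n+1})].$$
Thus $R_n\psi=\phi$. □

### Positive Deficiencies

**Theorem 2:** Suppose $m<\infty$ and $\{F_\theta\}$ is totally bounded in variation norm. Then the conditions of Theorem 1 hold if and only if $\omega(\epsilon)\to0$ as $\epsilon\downarrow0$.

The assumption holds, for example, when $\Theta$ is compact and $\theta\mapsto F_\theta$ is norm continuous. No restriction is placed on $\{Y_i\}$. The next lemma reduces all $\{Y_i\}$ to one finite sample space. Its use of iterated conditional laws follows an idea familiar from adapted transport [2].

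**Lemma 3:** Let $m<\infty$, let $\Theta_0\subseteq\Theta$ be finite, and let $\eta>0$. There are finite sets $\mathcal Z_1,\dots,\mathcal Z_m$ with the following property. Every $\{Y_i\}$ has statistics $Z_n=Z_n(Y_{(n)})\in\mathcal Z_n$ such that some sequential randomization of $\{Z_i\}$ has output law within $\eta$ of $G_\theta$ for all $\theta\in\Theta_0$.

**Proof:** In this proof $\theta$ is uniform on $\Theta_0$, and conditional laws $\mathcal L$ and expectations refer to the resulting joint law. Put $\eta'=\eta/(m|\Theta_0|)$.

For $n=m,\dots,1$ let $W_n=(\theta,Z_{n+1},\dots,Z_m)$. Partition the simplex of laws on $\Theta_0\times\mathcal Z_{n+1}\times\dots\times\mathcal Z_m$ into a finite set $\mathcal Z_n$ of Borel cells of diameter at most $\eta'$. The partition does not depend on $\{Y_i\}$. Let $Z_n$ be the cell containing $\mathcal L(W_n\mid Y_{(n)})$.

Put $U_n=(Y_{(n-1)},Z_n)$. The law $\mathcal L(W_n\mid U_n)$ lies in the closed convex hull of the cell $Z_n$. Hence
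$$E\|\mathcal L(Y_n\mid U_n,W_n)-\mathcal L(Y_n\mid U_n)\|=E\|\mathcal L(W_n\mid U_n,Y_n)-\mathcal L(W_n\mid U_n)\|\le\eta'.$$
The equality holds because both sides are the distance between the law of $(U_n,W_n,Y_n)$ and its version with $W_n,Y_n$ independent given $U_n$.

Take $\delta_n=\mathcal L(Y_n\mid U_n)$. The pair $(U_n,W_n)$ generates the same $\sigma$ algebra as $(\theta,Z_{(m)},Y_{(n-1)})$. So, by induction, the laws of $(\theta,Z_{(m)},Y_{(n)})$ and $(\theta,Z_{(m)},\hat Y_{(n)})$ are within $n\eta'$. For each $\theta\in\Theta_0$ the final error is therefore at most $|\Theta_0|m\eta'=\eta$. □

**Proof of Theorem 2:** Suppose $\omega(\epsilon)\to0$ and $X_{(n)}\supseteq Y_{(n)}$ for all $n$. Then $d_{\rm seq}(X,Y)=0$. By (a) and (b), a weak limit of randomizations with errors tending to zero is exact. So the fixed size property holds.

Conversely, assume the fixed size property. Take any experiments $Y^k$, with laws $G^k_\theta$, such that $\max_nd_n(X,Y^k)\to0$. In this proof the superscript $k$ numbers the experiments. We must show that $d_{\rm seq}(X,Y^k)\to0$.

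After a change that tends to zero uniformly in $\theta$, we may assume that $Y^k_{(m)}$ is a randomization of $X_{(m)}$. Then
$$\|G_\theta^k-G_{\theta'}^k\|\le\|F_\theta-F_{\theta'}\|.\tag{4}$$
Fix $\eta>0$, and let $\Theta_0$ index a finite $\eta$ net of $\{F_\theta\}$. Lemma 3 gives experiments $Z^k$ on a common finite space. Their laws $H^k_\theta$ also satisfy (4). Hence
$$d_{\rm seq}(Z^k,Y^k)\le3\eta,\qquad d_n(X,Z^k)\le d_n(X,Y^k)\to0.$$

Choose kernels from $X_{(n)}$ to $Z^k_{(n)}$ whose errors tend to zero. Every subsequence has a further subsequence along which they converge weakly for all $n$. Along it $H_\theta^k$ converges, for each $\theta$, to the law $H_\theta$ of an experiment $Z$ with $X_{(n)}\supseteq Z_{(n)}$ for all $n$. By (4) and total boundedness, this convergence is uniform in $\theta$.

The fixed size property gives $\{X_i\}\supseteq_{\rm seq}\{Z_i\}$. Therefore $d_{\rm seq}(X,Z^k)\to0$ along the further subsequence, and so along the whole sequence. The triangle inequality gives $\limsup d_{\rm seq}(X,Y^k)\le3\eta$, and $\eta$ is arbitrary. □

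## Section 5

We first identify cases in which the hypothesis of [6] is necessary. Let $\{T_n\}$ be the minimal sufficient transitive sequence. Let $N_n$ be the space of bounded functions $g$ of $T_n$ with $E_\theta g=0$ for all $\theta$.

Suppose the fixed size property holds. For nonzero $h\in N_{n+1}$, the test $(1+h/\|h\|_\infty)/2$ has constant power. Theorem 4.1, followed by conditioning on $T_n$, gives
$$h=R_ng\quad\text{for some }g\in N_n\text{ with }\|g\|_\infty\le\|h\|_\infty.\tag{5}$$

**Corollary 1:** Suppose $X_1$ is boundedly complete. Then the fixed size property holds if and only if every $S_n$ is boundedly complete.

**Proof:** Sufficiency follows from Remark 2.1 and Theorem 4.1. Conversely $N_1=\{0\}$, so (5) gives $N_n=\{0\}$ for all $n$, and $S_n$ is a function of $T_n$. □

For independent observations no completeness of $X_1$ has to be assumed. The proof uses the Hellinger transform at imaginary arguments. The real transform is used in [6] for a factorization theorem.

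**Theorem 1:** Suppose the $X_i$ are independent under each $\theta$, and that for each $n$ the laws $F_\theta^n$ are mutually absolutely continuous. Suppose the law of at least one $X_i$, $i\ge2$, depends on $\theta$. Then the fixed size property holds if and only if every $S_n$ is boundedly complete.

**Proof:** Only necessity remains to be proved. Take $P=F_{\theta_0}$. Since $S_{n+1}$ is a function of $(S_n,X_{n+1})$, the sequence $\{S_n\}$ is transitive. Thus $T_n=S_n$.

Fix $n<m$. For a finite set $I\subseteq\Theta$ and $t\in\mathbb R^I$ put
$$e_n(t)=\exp\Big(i\sum_{\theta\in I}t_\theta\log L_{\theta,n}\Big).$$
Then $e_{n+1}(t)=e_n(t)\xi(t)$, where $\xi(t)$ is a function of $X_{n+1}$ of modulus one. Put $c(t)=E\xi(t)$. For a bounded complex function $g$ of $S_n$ put $\hat g(t)=E[g\,e_n(t)]$. These functions are continuous. By Fourier uniqueness, $g=0$ if $\hat g$ vanishes for every $I$. Independence gives
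$$E[e_{n+1}(t)R_ng]=\hat g(t)c(t).\tag{6}$$

We show that $R_n$ is one to one on bounded functions of $S_n$. Fix all coordinates of $t$ except $t_\theta$. As a function of $z=it_\theta$, $c$ extends continuously to the strip $0\le\operatorname{Re}z\le1$ and is holomorphic inside, because likelihood ratios are integrable. By reflection, such a function cannot vanish on a boundary segment without vanishing identically.

If $c$ vanished on an open box, this argument applied to each coordinate in turn would contradict $c(0)=1$. So $\{c\ne0\}$ is dense, and (6) gives injectivity. By (5), $R_n$ is a bijection from $N_n$ onto $N_{n+1}$. It therefore suffices to prove $N_n=\{0\}$ for one $n$.

Choose $n$ so that the law of $X_{n+1}$ depends on $\theta$, and now allow complex functions in $N_n$ and $N_{n+1}$. Statement (5) remains true. To see this, apply it to $\operatorname{Re}(\alpha h)$ for $|\alpha|=1$ and use uniqueness of the preimage. Put
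$$a(t)=\sup\{|\hat g(t)|:\ g\in N_n,\ |g|\le1\}.$$
For such a $g$, the function $h=E[g\overline{\xi(t)}\mid S_{n+1}]$ belongs to $N_{n+1}$, by sufficiency and independence. Also $|h|\le1$. Write $h=R_ng'$ as in (5). By (6),
$$\hat g(t)=E[h\,e_{n+1}(t)]=\widehat{g'}(t)c(t).$$
Hence $a(t)\le|c(t)|a(t)$, and $a(t)=0$ wherever $|c(t)|<1$.

Let $I$ contain a parameter under which the law of $X_{n+1}$ differs from its law under $\theta_0$. Then $c$ is the characteristic function of a nonconstant vector. So $\{|c|=1\}$ is a proper closed subgroup of $\mathbb R^I$, and it has empty interior. By continuity $\hat g=0$ on $\mathbb R^I$ for every $g\in N_n$. Every finite set is contained in such an $I$, so $N_n=\{0\}$. □

For finite sample spaces, relative completeness at each stage reduces to finitely many linear checks. We discard points of probability zero.

**Corollary 2:** Suppose every $X_i$ takes finitely many values. For $n<m$ let $W$ be the span of the functions $q_s=P(T_{n+1}=s\mid X_{(n)})$. The fixed size property holds if and only if, for every $n<m$:

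(i) Every function $f$ of $T_{n+1}$ with $Q_nf=0$ belongs to $V_{n+1}$.

(ii) Every nonzero element of $W$ of minimal support belongs to $V_n$ or is a multiple of some $q_s$.

**Proof:** We show that (i) and (ii) are equivalent to (2). The infimum in (2) is now attained, so (2) gives (i).

Let $w=Q_nf$ have minimal support, and let $v$ attain the infimum. In the sum
$$w=Q_nv+\sum_s(f-v)(s)\,q_s$$
the norms of the terms add up to $\|w\|_1$. There is thus no cancellation, and each term is supported within the support of $w$. By minimality every nonzero term is a multiple of $w$. This gives (ii).

For the converse we use Rockafellar's theorem [14]: each vector in a subspace of $\mathbb R^k$ is a sum of vectors of minimal support in that subspace, whose nonzero entries agree with it in sign. By (ii) we can therefore write $Q_nf=Q_nv+\sum_jc_jq_{s_j}$, with $v\in V_{n+1}$ and with the norms adding.

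Put $f'=\sum_jc_j1\{T_{n+1}=s_j\}$. By (i), $f-f'\in V_{n+1}$. Moreover $\|Q_n(f-f')\|_1+\|f'\|_1\le\|Q_nf\|_1$, which proves (2). □

### Linear Normal Experiments

Let the $X_i$ be independent $N(a_i'\theta,1)$, with $\theta\in\mathbb R^d$ and known vectors $a_i$. These experiments have the fixed size property by [6]. They are not totally bounded unless all $a_i$ vanish, so Theorem 4.2 does not apply. The order of $\omega$ can nevertheless be found exactly.

**Theorem 2:**

(i) Let $m<\infty$, and suppose $a_n\ne0$ for some $n\ge2$. There are positive constants $c,C$, depending only on $a_1,\dots,a_m$, such that for all sufficiently small $\epsilon>0$,
$$\frac{c}{\log(1/\epsilon)}\le\omega(\epsilon)\le\frac{C}{\log(1/\epsilon)}.$$

(ii) Let $m=\infty$ and $X_i\sim N(\theta,1)$, $\theta\in\mathbb R$. Then $\omega(\epsilon)=2$ for every $\epsilon>0$.

**Proof:** *Upper bound in (i).* We smooth by a kernel with compactly supported Fourier transform, a standard device in deconvolution [4]. The constant $C$ may change from line to line.

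Let $A_n$ have rows $a_1',\dots,a_n'$, and put $M_n=A_n\mathbb R^d$. We may take $T_n$ to be the orthogonal projection of $X_{(n)}$ on $M_n$, which is complete and sufficient. Its law is the standard normal law $\gamma_n$ on $M_n$, shifted by $A_n\theta$.

The residual $X_{(n+1)}-T_{n+1}$ is independent of $T_{n+1}$. So, given $T_{n+1}=A_{n+1}w$, the statistic $T_n$ is $A_nw$ plus a centered normal vector whose law is free of $w$. We use this version of $R_n$.

Suppose $d_n(X,Y)\le\epsilon$ for all $n$. Choose kernels $K_n$ from $T_n$ with $\|F_\theta K_n-G_\theta^n\|\le2\epsilon$ for all $\theta$. The signed kernel $D_n=R_nK_n-K^-_{n+1}$ then satisfies
$$\|(\gamma_{n+1}*D_n)(t)\|\le4\epsilon\qquad\text{for all }t\in M_{n+1}.$$

Let $W$ be a symmetric random vector in $\mathbb R^d$ whose characteristic function $\chi$ is smooth and compactly supported. For $\lambda\ge1$ let $\rho_n$ be the law of $A_nW/\lambda$, and put $\tilde K_n=\rho_n*K_n$. The form of $R_n$ gives
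$$R_n\tilde K_n-\tilde K_{n+1}^-=\rho_{n+1}*D_n.$$

We have $\rho_{n+1}=\kappa*\gamma_{n+1}$, where $\kappa$ has Fourier transform $e^{|s|^2/2}\chi(A_{n+1}'s/\lambda)$ on $M_{n+1}$. Since $A_{n+1}'$ is one to one on $M_{n+1}$, this transform is supported in $|s|\le C\lambda$. Its derivatives of order at most $d+1$ are bounded by $Ce^{C\lambda^2}$. Fourier inversion and integration by parts give $\|\kappa\|_1\le Ce^{C\lambda^2}$. Thus
$$\|R_n\tilde K_n-\tilde K^-_{n+1}\|\le C\epsilon e^{C\lambda^2}$$
at every point. If $M_{n+1}=\{0\}$ this bound is immediate.

Since $W$ is centered with finite second moment, Taylor's formula gives $\|\rho_m*\gamma_m-\gamma_m\|\le C\lambda^{-2}$. Lemma 4.1, applied to the $\tilde K_n$, now yields
$$d_{\rm seq}(X,Y)\le2\epsilon+C\lambda^{-2}+C\epsilon e^{C\lambda^2}.$$
Take $\lambda^2=\log(1/\epsilon)/(2C)$.

*Lower bound in (i).* For a positive integer $\lambda$,
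$$|\cos\lambda x-\cos\lambda y|\le\lambda|e^{ix}-e^{iy}|=\lambda\sqrt{2(1-\cos(x-y))}.\tag{7}$$

Fix $n\ge2$ with $a_n\ne0$. Put $\nu=a_n'\theta$, and let $U$ be the last coordinate of $T_n$. Then $U\sim N(\nu,\sigma^2)$, where $\sigma^2\in(0,1]$ is the last diagonal entry of the projection on $M_n$. This entry is also the coefficient of $X_n$ in $U$. So $U$ is normal with variance $\sigma^4$ given $X_{(n-1)}$.

Let $B=\pm1$ have conditional mean $\cos\lambda U$ given $\{X_i\}$. Take $Y_{n-1}=B$, $Y_n=U$, and all other $Y_j$ constant. Put $\beta=e^{-\lambda^2\sigma^4/2}$. A fair sign simulates $B$ within $\beta$, so $d_{n-1}(X,Y)\le\beta$. The other fixed size deficiencies vanish.

Suppose a sequential simulation $(\hat B,\hat U)$ has error at most $r\le2$. For every $\theta$,
$$E_\theta\cos(\hat U-\nu)\ge e^{-\sigma^2/2}-r,\qquad E_\theta\hat B\cos\lambda\hat U\ge\frac{1-\beta}2-r,\qquad |E_\theta\hat B\cos\lambda U|\le\beta.\tag{8}$$
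The last inequality holds because $\hat B$ is chosen before $X_n$ is seen.

Give $\theta$ the prior $N(0,\tau I)$, and let $E$ denote joint expectation. Given $X_{(n)}$ and $\hat Y_{(n)}$, the variable $\nu$ is normal with some mean $U_\tau$ and a nonrandom variance $\sigma_\tau^2$. As $\tau\to\infty$ we have $\sigma_\tau\to\sigma$ and $E(U-U_\tau)^2=\sigma^2-\sigma_\tau^2\to0$. Also
$$E\cos(\hat U-\nu)=e^{-\sigma_\tau^2/2}E\cos(\hat U-U_\tau).$$
The first inequality of (8) therefore gives
$$\limsup_{\tau\to\infty}E[1-\cos(\hat U-U)]\le e^{\sigma^2/2}r\le2r.$$
By (7), Jensen's inequality and the rest of (8),
$$\tfrac12-\tfrac32\beta-r\le2\lambda\sqrt r.$$
If $\beta\le1/10$, this forces $r\ge1/(144\lambda^2)$. Take the least integer $\lambda$ with $\beta\le\epsilon$.

*Proof of (ii).* We repeat the last construction on widely separated scales. Choose a positive integer $\lambda$ with $\beta=e^{-\lambda^2/4}\le\min(\epsilon,1/5)$. Put $n_j=2^{j^2}$ for $j\ge0$, and
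$$U_j=n_j^{-1/2}\sum_{i\le n_j}X_i.$$
Given $\{X_i\}$, let $B_j$, $j\ge1$, be independent signs with means $\cos\lambda U_j$. For each $j\ge1$, the experiment $\{Y_i\}$ reveals $B_j$ at stage $n_{j-1}$ and $U_j$ at stage $n_j$. It reveals nothing else.

Under each $\theta$, given $X_{(n_{j-1})}$ and $B_1,\dots,B_{j-1}$, the variable $U_j$ is normal with variance at least $1/2$. For $n_{j-1}\le n<n_j$, replacing $B_j$ by a fair sign therefore shows that $d_n(X,Y)\le\beta\le\epsilon$.

Let $\Omega_\theta$ be the set of sequences satisfying
$$\frac1k\sum_{j=1}^k\cos(u_j-\sqrt{n_j}\,\theta)\to e^{-1/2},\qquad\liminf_k\frac1k\sum_{j=1}^kb_j\cos\lambda u_j\ge\frac25.$$
Then $G_\theta(\Omega_\theta)=1$. For the first limit, $U_j-\sqrt{n_j}\,\theta$ differs by an a.s. vanishing amount from the standardized sum over $n_{j-1}<i\le n_j$, and these sums are independent standard normals. For the second, the conditional mean of $B_j\cos\lambda U_j$ given $X_{(n_{j-1})},B_1,\dots,B_{j-1}$ is at least $(1-\beta)/2$, and the strong law for bounded martingale differences applies.

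Now take any sequential randomization. Give $\theta$ the prior $N(0,1)$ and work under the joint law. Put
$$\mathcal H_j=\sigma(X_{(n_j)},\hat Y_{(n_j)}),\qquad\xi_j=\cos(\hat U_j-\sqrt{n_j}\,\theta).$$
Given $\mathcal H_j$, the variable $\sqrt{n_j}\,\theta$ is $N(c_jU_j,c_j)$, where $c_j=n_j/(n_j+1)$. Since $(1-c_j)U_j\to0$ a.s.,
$$E[\xi_j\mid\mathcal H_j]-e^{-1/2}\cos(\hat U_j-U_j)\to0\quad\text{a.s.}$$

The cosine is 1-Lipschitz, so $E(\xi_j-E[\xi_j\mid\mathcal H_{j+1}])^2\le n_j/n_{j+1}$. This is summable, and hence $\xi_j-E[\xi_j\mid\mathcal H_{j+1}]\to0$ a.s. The strong law for the martingale differences $E[\xi_j\mid\mathcal H_{j+1}]-E[\xi_j\mid\mathcal H_j]$ now gives
$$\frac1k\sum_{j=1}^k\big(\xi_j-e^{-1/2}\cos(\hat U_j-U_j)\big)\to0\quad\text{a.s.}\tag{9}$$
Also $\hat B_j$ is $\mathcal H_{j-1}$ measurable, so $|E[\hat B_j\cos\lambda U_j\mid\mathcal H_{j-1}]|\le\beta$. Therefore
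$$\limsup_k\frac1k\sum_{j=1}^k\hat B_j\cos\lambda U_j\le\frac15\quad\text{a.s.}\tag{10}$$

On the event $\{\hat Y\in\Omega_\theta\}$, (9) forces the averages of $1-\cos(\hat U_j-U_j)$ to tend to zero. By (7), inequality (10) then holds with $\hat U_j$ in place of $U_j$, contrary to the definition of $\Omega_\theta$. So this event is null, and $\mu_{\theta\Delta}$ is singular to $G_\theta$ for almost every $\theta$. Hence $d_{\rm seq}(X,Y)=2$. □

## References

[1] Bahadur, R.R. (1954). Sufficiency and statistical decision functions. *Ann. Math. Stat.*, **25**, 423–462.

[2] Bartl, D., Beiglböck, M. and G. Pammer (2021). The Wasserstein space of stochastic processes. arXiv:2104.14245.

[3] Blackwell, D. (1953). Equivalent comparisons of experiments. *Ann. Math. Stat.*, **24**, 265–272.

[4] Carroll, R.J. and P. Hall (1988). Optimal rates of convergence for deconvolving a density. *J. Amer. Stat. Assoc.*, **83**, 1184–1186.

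[5] de Oliveira, H. (2018). Blackwell's informativeness theorem using diagrams. *Games Econ. Behav.*, **109**, 126–131.

[6] Greenshtein, E. (1990). Comparison of sequential experiments. Technical Report 90–19, Department of Statistics, Purdue University.

[7] Greenshtein, E. (1993). A note on Bahadur's transitivity. *Ann. Stat.*, **21**, 2163–2167.

[8] Greenshtein, E. (1996). Comparison of sequential experiments. *Ann. Stat.*, **24**, 436–448.

[9] Halmos, P.R. and L.J. Savage (1949). Application of the Radon–Nikodym theorem to the theory of sufficient statistics. *Ann. Math. Stat.*, **20**, 225–241.

[10] LeCam, L. (1964). Sufficiency and approximate sufficiency. *Ann. Math. Stat.*, **35**, 1419–1455.

[11] Liang, A., Mu, X. and V. Syrgkanis (2019). Dynamically aggregating diverse information. arXiv:1910.07015.

[12] Norberg, E. (2002). Comparison of statistical experiments with filtered probability spaces. *Statistics and Decisions*, **20**.

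[13] Renou, L. and X. Venel (2024). Comparing experiments in discounted problems. arXiv:2405.16458.

[14] Rockafellar, R.T. (1969). The elementary vectors of a subspace of $R^N$. In *Combinatorial Mathematics and Its Applications*, 104–127, University of North Carolina Press.

[15] Whitmeyer, M. and C. Williams (2024). Comparisons of sequential experiments for additively separable problems. arXiv:2405.13709.
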